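\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{A Quarter of a Derivative: The Price of Non-Injective Layers in
Perron--Frobenius Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
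Koopman-based generalization bounds assume injective layers.
Perron--Frobenius (PF) bounds appear to avoid this assumption, since they ask
only that an operator have finite norm. We show that, for Sobolev kernels,
finiteness of the norm brings injectivity back. Let $f:\R^d\to\R^d$ be any map
whose PF operator is bounded from $H^s$ to $H^t$, where $s,t>d/2$. If $d\ge6$
and $t<s+\frac14$, then $f$ is onto, all its fibers are connected, and every
point outside a set of codimension two has exactly one preimage. At
$t=s+\frac14$ a two-to-one fold is bounded, so the threshold is exact. For
$t=s$ the conclusion holds in every dimension $d\ge4$, and it fails in the
plane. In every dimension $d\ge3$, a non-injective real-analytic map with
bounded PF operator exists if and only if $t\ge s+\frac14$. For the PF norm
restricted to $n$ random inputs, the least possible growth exponent of a
folding layer is $1/(4d)$.

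\medskip\noindent\textbf{Keywords:} Generalization bounds $\cdot$ Deep kernel
methods $\cdot$ Perron--Frobenius operators $\cdot$ Composition operators
$\cdot$ Sobolev spaces $\cdot$ Global invertibility.
\end{abstract}

\section{Introduction}
Operator-based generalization bounds write a deep network as a product of
linear operators between reproducing kernel Hilbert spaces (RKHSs)
\cite{HIK,HSINS}. They are informative only when the product is bounded. The
reach of the method is therefore decided by which maps induce bounded
operators.

Mohammadigohari, Di Fatta, Nicosia and Pardalos \cite{MDNP} give two such
bounds for multi-task learning. The first uses Koopman operators between
Sobolev spaces, whose order may change from layer to layer, and assumes
injective weights. The second concerns a deep vector-valued RKHS (vvRKHS), in
which the layers are constrained through the norms of their Perron--Frobenius
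(PF) operators. It is offered as a relaxation of the assumptions of the first,
and is illustrated by an autoencoder. Placing the two side by side raises a
question. \emph{With the Sobolev kernels of the first framework, does the
second really admit layers that fold the input space, and at what price?}

The definition of a PF operator says nothing about injectivity, and in the
plane a two-to-one layer can be had for free. We show that higher dimensions
are rigid. The price is an increase of the Sobolev order across the layer by
exactly one quarter. The contributions are as follows.
\begin{itemize}
\item \textbf{Automatic Injectivity.} If $d\ge4$ and $s>d/2$, every self-map
of $\R^d$ with a bounded PF operator on $H^s$ is \emph{essentially injective}:
it is onto, its fibers are connected, and they are single points outside a set
of values of dimension at most $d-2$ (Theorem~\ref{thm:main}). Nothing else is
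assumed about the map.
\item \textbf{The Exact Threshold.} If $d\ge6$, or more generally if $d\ge3$
and $s>\max\{d/2,3\}$, this rigidity holds from $H^s$ to $H^t$ precisely when
$t<s+\frac14$. For real-analytic maps it gives true injectivity, with the same
threshold, for all $d\ge3$ and $s>d/2$ (Corollary~\ref{cor:analytic}).
\item \textbf{Consequences for Deep vvRKHS.} Below the threshold, hidden
layers of any depth and width cannot add a component to a decision region
(Corollary~\ref{cor:deep}). Restricting the PF norm to a sample of size $n$
turns the obstruction into polynomial growth, with sharp exponent $1/(4d)$
(Theorem~\ref{thm:sample}).
\end{itemize}
Section~\ref{sec:prelim} collects notation and classical tools.
Section~\ref{sec:framework} reduces the problem to scalar composition
operators and treats changes of width. Section~\ref{sec:main} proves the
threshold theorem, Section~\ref{sec:deep} applies it to deep vvRKHSs, and
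Section~\ref{sec:concl} lists what remains open.

\subsection{Related works}
\textbf{Operator-Based Bounds:} Koopman bounds on Sobolev spaces originate in
\cite{HSINS}, and PF bounds with a sample-restricted norm in \cite{HIK}. The
recent multi-task treatment \cite{MBD} allows increasing Sobolev orders, keeps
injective weights, and leaves non-injective layers aside. Connectedness of
decision regions was proved in \cite{NMH} for pyramidal full-rank networks
with activations such as the leaky ReLU. There it comes from the architecture,
and here from the finiteness of a norm.\\[4pt]
\textbf{Composition Operators:} For a large class of analytic kernels,
including the Gaussian, only affine maps induce bounded operators \cite{IIS}.
For Sobolev and Besov spaces, much of the theory assumes that the map is a
homeomorphism \cite{BS,IKT}, or works in one dimension \cite{IIT}. On a general
RKHS, boundedness amounts to an order relation between kernels; see
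\cite{CMPSW} for a recent account. The loss of a quarter derivative at a smooth
fold is familiar from Fourier integral operators \cite{GS}, and our upper bound
is an elementary instance of it. The new part is the converse, that no
non-injective behavior other than collapsing connected sets is cheaper. We know
of no earlier result deducing global injectivity from boundedness of a
composition operator on a Sobolev RKHS.\\[4pt]
\textbf{Invertibility of Sobolev Maps:} For $d\ge3$, non-constant quasiregular
maps of class $C^{d/(d-2)}$ are local homeomorphisms, by a theorem of Martio,
Rickman and V\"ais\"al\"a (see \cite{BH,KTW}). Entire ones are then injective
by Zorich's theorem \cite{Z}. Maps of bounded length distortion in $W^{2,2}$
are locally invertible \cite{HK}. From this literature we take the principle
that a set of critical values of codimension greater than two cannot support
branching. These theorems do not apply here, because our maps need not be open
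or discrete and have no prescribed sign of the Jacobian. To estimate critical
values we combine local polynomial approximation with Yomdin's theorem
\cite{Y}, an idea used for Sobolev functions in \cite{BKK}.

\section{Mathematical Preliminaries}\label{sec:prelim}
\subsection{Key notations and definitions}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and
$\mathcal H^{d-1}$ for Hausdorff measure. Positive constants $C,c$ may change
from line to line. The \emph{fibers} of $f$ are the sets $f^{-1}(y)$. A
continuous map is \emph{proper} if preimages of bounded sets are bounded; such
a map sends closed sets to closed sets. For $j\ge0$, $\mD_j$ is the family of
closed dyadic cubes $Q$ of side $\ell_Q=2^{-j}$, called cubes of generation
$j$. The concentric cube of side $3\ell_Q$ is $3Q$.

\begin{definition}
A continuous proper map $f:\R^d\to\R^d$ is \emph{essentially injective} if it
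is onto, all its fibers are connected, and the set of points with more than one
preimage has Hausdorff dimension at most $d-2$.
\end{definition}

Such a map may shrink a connected set to a point. Remark~\ref{rem:examples}
shows that this possibility has to be allowed.

\subsection{Sobolev spaces and classical tools}
The space $H^s=H^s(\R^d)$ has squared norm
$\int(1+|\xi|^2)^s|\hat u(\xi)|^2\,d\xi$. For $s>d/2$ its elements are H\"older
continuous and vanish at infinity, and it is the RKHS of a Mat\'ern kernel
$k_s$. The Laplace kernel corresponds to $s=(d+1)/2$. For a ball $\Omega$,
$H^s(\Omega)$ is the space of restrictions, with the quotient norm. We use four
known facts.

\smallskip\noindent\textbf{(F1) Local approximation.} Let $s>d/2$, fix an
integer $q>s$, and put $e_Q(u)=\min_{\deg P\le q}\sup_{3Q}|u-P|$. Then
\begin{equation}\label{eq:BH}
\sum_{Q\in\mD_j,\ 3Q\subset\Omega}e_Q(u)^2
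\le C\,2^{-j(2s-d)}\|u\|_{H^s(\Omega)}^2 .
\end{equation}
Indeed, the Sobolev embedding, the Bramble--Hilbert lemma \cite{DS} and scaling
bound $e_Q(u)$ by $C\ell_Q^{s-d/2}$ times the Sobolev--Slobodeckij seminorm of
order $s$ on $3Q$, and the cubes $3Q$ have bounded overlap.

\smallskip\noindent\textbf{(F2) Hardy's inequality} \cite{He}. For $0\le b<d$,
$\int_{\R^d}|v(y)|^2|y|^{-b}\,dy\le C\|v\|_{H^{b/2}}^2$.

\smallskip\noindent\textbf{(F3) Near-critical values} \cite{Y}. There is
$N_0=N_0(d,q)$ with the following property. For every polynomial map
$P:\R^d\to\R^d$ of degree at most $q$, every cube $Q$ and every $\eta>0$, the
set $\{P(x):x\in Q,\ |DP(x)|\le\eta\}$ is covered by $N_0$ balls of radius
$\eta\ell_Q$. (Apply the scalar statement to each coordinate.)

\smallskip\noindent\textbf{(F4) Polar sets} \cite[Chapter 5]{AG}. If $d\ge3$
and $\mu$ is a finite positive measure on $\R^d$, then
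$\{y:\int|y-z|^{2-d}\,d\mu(z)=\infty\}$ is a Borel set of Hausdorff dimension
at most $d-2$.

\section{Operator representation framework for layers}\label{sec:framework}
Let $s>d/2$ and $t>d'/2$, and let $\bM,\bM'\in\R^{m\times m}$ be positive
definite task matrices. Consider the separable kernels $K=k_s\bM$ on $\R^d$ and
$K'=k_t\bM'$ on $\R^{d'}$. The PF operator of an arbitrary map
$f:\R^d\to\R^{d'}$ is defined on the span of the kernel sections by
\[
\mP_f\,K(\cdot,x)v=K'(\cdot,f(x))v,\qquad x\in\R^d,\ v\in\R^m .
\]
For a finite set $X\subset\R^d$, let $\mV(X)$ be the span of the $K(\cdot,x)v$
with $x\in X$ and $v\in\R^m$.

\begin{definition}
The map $f$ is \emph{$(s,t)$-bounded} if $\mP_f$ is bounded. It is
\emph{locally $(s,t)$-bounded} if it is continuous and proper and, for every
ball $\Omega$,
\[
\|g\circ f\|_{H^s(\Omega)}\le C_\Omega\|g\|_{H^t}
\qquad\text{for all }g\in C_c^\infty(\R^{d'}).
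\]
\end{definition}

The task matrices contribute only a constant factor. In particular, changing
them, as in the kernel refinement of \cite{MDNP}, does not affect boundedness.

\begin{lemma}\label{lem:scalar}
With $\beta^2=\lambda_{\max}(\bM^{-1/2}\bM'\bM^{-1/2})$, we have
\begin{equation}\label{eq:sample}
\|\mP_f|_{\mV(X)}\|=\beta\sup_{\|g\|_{H^t}\le1}
\min\{\|u\|_{H^s}:u=g\circ f\text{ on }X\}.
\end{equation}
Moreover, $f$ is $(s,t)$-bounded if and only if the Koopman operator
$g\mapsto g\circ f$ is bounded from $H^t(\R^{d'})$ to $H^s(\R^d)$.
\end{lemma}
\begin{proof}
Let $G=(k_s(x,x'))$ and $G'=(k_t(f(x),f(x')))$, indexed by $X$. The matrix $G$
is invertible. The square of the left side of \eqref{eq:sample} is the largest
eigenvalue of $(G^{-1/2}G'G^{-1/2})\otimes(\bM^{-1/2}\bM'\bM^{-1/2})$. As $g$
ranges over the unit ball, the vector $w=(g(f(x)))_{x\in X}$ ranges over the
image of the Euclidean unit ball under $G'^{1/2}$. The least norm of an
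interpolant of $w$ is $|G^{-1/2}w|$. This proves \eqref{eq:sample}. Taking the
supremum over $X$ shows that $\mP_f$ is bounded exactly when the scalar PF
operator is. In that case the adjoint of the latter is $g\mapsto g\circ f$, by
the reproducing property. For the converse, take $u=g\circ f$ in
\eqref{eq:sample}.
\end{proof}

\begin{lemma}\label{lem:proper}
An $(s,t)$-bounded map is locally $(s,t)$-bounded. A locally $(s,t)$-bounded
map belongs to $H^s_{\rm loc}$.
\end{lemma}
\begin{proof}
Let $f$ be $(s,t)$-bounded. Take $g\in C_c^\infty$ with $g(f(x_0))=1$,
supported in a small ball about $f(x_0)$. Since $g\circ f$ is continuous, $f$
maps a neighborhood of $x_0$ into that ball. Next take $g=1$ on a large ball.
Since $g\circ f$ vanishes at infinity, the preimage of that ball is bounded.
Thus $f$ is continuous and proper, and Lemma~\ref{lem:scalar} gives the
estimate. For the second claim, let $g$ agree with a coordinate function on
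$f(\Omega)$.
\end{proof}

In \cite{MDNP} each layer is also an element of a vvRKHS. An element of
$H^s(\R^d,\R^{d'})$ is never proper, so for Sobolev kernels this would leave no
layers at all. We therefore allow arbitrary maps, which include the residual
layers $x\mapsto x+v(x)$. Even so, a bottleneck is impossible at any price.

\begin{prop}\label{prop:bottleneck}
Let $f=f_2\circ f_1$, where $f_1:\R^d\to\R^r$ is continuous and $1\le r<d$.
Then $f$ is not $(s,t)$-bounded for any $s,t$. In particular, there are no
$(s,t)$-bounded maps when $d'<d$.
\end{prop}
\begin{proof}
Suppose that $f$ is $(s,t)$-bounded, and fix $g\in C_c^\infty$ with $g(0)=1$.
The functions $g(f(\cdot)-y)$ are bounded in $H^s$ uniformly in $y$. They are
therefore equicontinuous and bounded in $L^2$, and they equal $1$ on
$f^{-1}(y)$. So for some $\delta>0$ the $\delta$-neighborhood of every fiber of
$f$, and hence of $f_1$, has volume at most $C$.

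Gromov's waist theorem \cite{Gr,Kl} states that every continuous map
$\R^d\to\R^r$ has a fiber whose $\eps$-neighborhoods have standard Gaussian
measure at least that of the centered $\eps$-ball in $\R^r$. Apply it to
$x\mapsto f_1(Rx)$ with $\eps=\delta/R$. This gives $cR^{-r}\le CR^{-d}$ for
all $R\ge1$, which is false.
\end{proof}

\begin{remark}
Widening layers are flexible. Let $\gamma$ be a smooth immersed plane curve
that crosses itself and equals $(x_1,0)$ for large $|x_1|$. By the trace
theorem and a partition of unity, $x\mapsto(\gamma(x_1),x_2,\dots,x_d)$ is
$(s,s+\frac12)$-bounded, just like the linear inclusion $\R^d\subset\R^{d+1}$.
From now on we take $d'=d$.
\end{remark}

\section{Injectivity via Perron--Frobenius bounds}\label{sec:main}
We first exhibit a fold that costs a quarter of a derivative. We then show that
any cheaper map has a differential that is either zero or invertible, and that
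this alternative forces essential injectivity. The main difficulty is that a
map in $H^s_{\rm loc}$ need not be $C^1$.

\subsection{Upper bound for a fold}
\begin{prop}\label{prop:fold}
The map $\varphi(x)=\big(\sqrt{1+x_1^2},x_2,\dots,x_d\big)$ satisfies
$\|g\circ\varphi\|_{H^s}\le C\|g\|_{H^{s+1/4}}$ for every $s\ge0$.
\end{prop}
\begin{proof}
A change of variables, followed by (F2) in the single variable $y_1$, gives
\[
\|g\circ\varphi\|_{L^2}^2=\int_{y_1>1}\frac{2y_1|g(y)|^2}{\sqrt{y_1^2-1}}\,dy
\le C\int\big(1+|y_1-1|^{-1/2}\big)|g(y)|^2dy\le C\|g\|_{H^{1/4}}^2 .
\]
All derivatives of $\varphi$ of positive order are bounded. The chain rule thus
gives the claim for integer $s$, and interpolation gives the rest.
\end{proof}

\subsection{Lower bound at a singular differential}
Let $f:\R^d\to\R^d$ be continuous and let $0<\alpha<1$. For $\lambda\in\N$, let
$E_\lambda$ be the set of points $x$ at which $f$ is differentiable,
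$|Df(x)|\le\lambda$, and
\begin{equation}\label{eq:E}
|f(x')-f(x)-Df(x)(x'-x)|\le\lambda|x'-x|^{1+\alpha}
\qquad\text{whenever }|x'-x|\le1 .
\end{equation}
Passing to limits along subsequences in \eqref{eq:E} shows that $E_\lambda$ is
closed and that $Df$ is continuous on it. Put $E=\bigcup_\lambda E_\lambda$.

\begin{lemma}\label{lem:test}
Let $f$ be locally $(s,t)$-bounded. If $x_0\in E$ and $A=Df(x_0)\ne0$, then
\[
t-s\ \ge\ \frac{\alpha}{2(1+\alpha)}\,\dim\ker A .
\]
\end{lemma}
\begin{proof}
Translate so that $x_0=f(x_0)=0$. Put $r=\dim\ker A$ and choose $v$ with
$|Av|=1$. By \eqref{eq:E} there is $\eta>0$ such that, for all small $\eps$,
\[
|f(z+i\eps v)-i\eps Av|\le\eps/4,\qquad i=0,1,\dots,q+1,
\]
for every $z$ in the disc $Z=\{z\in\ker A:|z|\le\eta\eps^{1/(1+\alpha)}\}$.
Take $g\in C_c^\infty$ equal to $1$ for $|y|\le\frac14$ and to $0$ for
$|y|\ge\frac12$. Set $g_\eps=g(\cdot/\eps)$ and $u=g_\eps\circ f$. For $z\in Z$
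we have $u(z)=1$ and $u(z+i\eps v)=0$ for $1\le i\le q+1$. The finite
difference of $u$ of order $q+1$ along these points is therefore $\pm1$, while
that of a polynomial of degree at most $q$ is zero.

Choose $j$ with $(q+1)|v|\eps\le2^{-j}<2(q+1)|v|\eps$. If $Q\in\mD_j$ contains
$z\in Z$, then $3Q$ contains all these points, so $e_Q(u)\ge2^{-q-1}$. At least
$c\,\eps^{-r\alpha/(1+\alpha)}$ cubes of $\mD_j$ meet $Z$. By \eqref{eq:BH},
with $\Omega$ the unit ball,
\[
c\,\eps^{-r\alpha/(1+\alpha)}\le C\eps^{2s-d}\|g_\eps\|_{H^t}^2
\le C\eps^{2s-2t}.
\]
Letting $\eps\to0$ proves the claim.
\end{proof}

\subsection{Covering the exceptional values}
For $d\ge3$ put $s^*(d)=\max\{d/2,\,d/(d-2)\}$. Thus $s^*(3)=3$, and
$s^*(d)=d/2$ for $d\ge4$. In all cases $s^*(d)\ge2$.

\begin{lemma}\label{lem:balls}
Let $d\ge3$, $s>s^*(d)$ and $0<\alpha<\min\{1,s-2\}$. Let
$f\in H^s_{\rm loc}(\R^d,\R^d)$ be continuous and proper.
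\begin{itemize}
\item[(a)] On almost every line parallel to a coordinate axis, each bounded
segment lies in some $E_\lambda$.
\item[(b)] There is a sequence of closed balls $B_i$, with centers $c_i$ and
radii $r_i>0$, such that $\sum_ir_i^{d-2}<\infty$ and the following holds. If a
compact set $T$ meets $B_i$ for only finitely many $i$, then $f^{-1}(T)$ lies
in some $E_\lambda$, and $Df\neq0$ on $f^{-1}(T)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $Q_0\in\mD_0$. In Steps 1--3 all cubes are dyadic subcubes of $Q_0$, and
constants may depend on $f$ and $Q_0$. Put
\[
a_Q=e_Q(f)+\ell_Q^s,\qquad \omega_Q=\ell_Q+\diam f(3Q),
\]
and fix polynomial maps $P_Q$ of degree at most $q$ with $|f-P_Q|\le a_Q$ on
$3Q$. By \eqref{eq:BH},
\begin{equation}\label{eq:a}
\sum_{Q\in\mD_j}a_Q^2\le C\,2^{-j(2s-d)} .
\end{equation}

\step{Step 1: rough cubes.} Call $Q$ \emph{rough} if
$a_Q\ge\omega_Q^{1+\alpha}$. For a rough cube,
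$\omega_Q^{d-2}\le\omega_Q^{d-4-2\alpha}a_Q^2$. Since
$\ell_Q\le\omega_Q\le C$, \eqref{eq:a} gives
\begin{equation}\label{eq:rough}
\sum_{Q\in\mD_j\text{ rough}}\omega_Q^{d-2}
\le C\big(2^{-j(2s-d)}+2^{-2j(s-2-\alpha)}\big),
\end{equation}
which is summable in $j$. Attach to each rough cube a ball of radius $\omega_Q$
that contains $f(Q)$.

\step{Step 2: regularity away from rough cubes.} Fix $j_0$, and let $x\in Q_0$
lie in no rough cube of generation at least $j_0$. We show that
$x\in E_\lambda$, with $\lambda$ independent of $x$. Constants in this step may
depend on $j_0$, but not on $x$. Choose cubes $Q_0\supset Q_1\supset\cdots$
containing $x$, with $Q_j\in\mD_j$, and write $a_j,\omega_j,P_j$ for the
associated objects. Equivalence of norms on polynomials and scaling give, with
$C_0=C_0(d,q)$,
\begin{equation}\label{eq:markov}
|D^\nu(P_{j+1}-P_j)|\le C_0\,2^{j\nu}(a_j+a_{j+1})
\quad\text{on }3Q_{j+1},\qquad\nu=1,2 .
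\end{equation}
Suppose that $a_j\le C2^{-j\gamma}$ for all $j$, where $0<\gamma\ne1$. Summing
\eqref{eq:markov} gives $|DP_j|\le C(1+2^{j(1-\gamma)})$ on $3Q_j$, so that
$\omega_j\le C2^{-j\min\{\gamma,1\}}$. As $Q_j$ is not rough for $j\ge j_0$, we
obtain
\[
a_j\le C\,2^{-j(1+\alpha)\min\{\gamma,1\}}\qquad\text{for all }j .
\]
By \eqref{eq:a} we may start from any $\gamma\in(0,s-d/2]$, and we choose one
that is not an integer power of $1+\alpha$. Finitely many iterations give
\begin{equation}\label{eq:boot}
a_j\le C\,2^{-j(1+\alpha)} .
\end{equation}
Now \eqref{eq:markov} shows that $|D^2P_j|\le C2^{j(1-\alpha)}$ on $3Q_j$, and
that $DP_j(x)$ converges to a matrix $A$ with $|A|\le C$ and
\begin{equation}\label{eq:tail}
|A-DP_j(x)|\le2C_0\sum_{i\ge j}2^ia_i\le C\,2^{-j\alpha}.
\end{equation}
If $2^{-j-1}<|x'-x|\le2^{-j}$, then $x'\in3Q_j$. Taylor's formula for $P_j$,
with \eqref{eq:boot} and \eqref{eq:tail}, yields
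$|f(x')-f(x)-A(x'-x)|\le C2^{-j(1+\alpha)}$. Hence $A=Df(x)$ and
$x\in E_\lambda$.

\step{Step 3: critical values.} Let $C_1=2C_0/(1-2^{-\alpha/2})$. By (F3), we
can attach to every cube $Q$ a family of $N_0$ balls of radius $(C_1+1)a_Q$
that covers
\[
\{f(x):x\in Q,\ |DP_Q(x)|\le C_1a_Q/\ell_Q\}.
\]
For $d\ge4$, \eqref{eq:a} bounds $\sum_{Q\in\mD_j}a_Q^{d-2}$ by
$C2^{-j(2s-d)}$. For $d=3$, \eqref{eq:a} and the Cauchy--Schwarz inequality
bound it by $C2^{-j(s-3)}$. Both bounds are summable in $j$.

Let $x$ be as in Step 2, with $Df(x)=0$. The positive numbers
$b_j=2^{j(1+\alpha/2)}a_j$ tend to zero by \eqref{eq:boot}. So there are
infinitely many $j$ such that $b_i\le b_j$ for all $i\ge j$. For these $j$, the
first inequality in \eqref{eq:tail} gives $|DP_j(x)|\le C_12^ja_j$. Thus $f(x)$
lies in balls attached to cubes of arbitrarily high generation.

\step{Step 4: conclusion.} By \eqref{eq:rough}, the sum of $\ell_Q^{d-1}$ over
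the rough subcubes of $Q_0$ is finite. By the Borel--Cantelli lemma, almost
every line parallel to an axis meets only finitely many of them. This holds
simultaneously for all $Q_0$, so Step 2 gives (a).

For (b), enumerate the unit cubes. In the $n$-th one, discard the balls
attached to finitely many generations, so that the $(d-2)$-th powers of the
remaining radii sum to at most $2^{-n}$. Let $(B_i)$ list all remaining balls,
with repetitions. Let $T$ be as in (b). The compact set $f^{-1}(T)$ meets
finitely many unit cubes. In each of them there is $j_0$ such that $T$ misses
all balls attached to cubes of generation at least $j_0$. By Step 1, no point
of $f^{-1}(T)$ lies in a rough cube of such a generation. Steps 2 and 3 now
give the two assertions.
\end{proof}

\subsection{From the differential to global invertibility}
\begin{prop}\label{prop:global}
In the setting of Lemma~\ref{lem:balls}, suppose that $Df(x)$ is zero or
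invertible at every $x\in E$. Then $f$ is essentially injective.
\end{prop}
\begin{proof}
We split the preimage of most of $\R^d$ into $N$ sheets, and then prove that
$N=1$. Call a compact set \emph{clear} if it meets $B_i$ for only finitely many
$i$.

\step{Step 1: $f$ is a covering over clear sets.} Let $T$ be clear. By
Lemma~\ref{lem:balls}(b), the compact set $S=f^{-1}(T)$ lies in some
$E_\lambda$, and $Df$ is continuous and invertible on it. By \eqref{eq:E} there
are $c,\delta>0$ such that $|f(x')-f(x)|\ge c|x'-x|$ for $x\in S$ and
$|x'-x|\le\delta$. So $f|_S$ is locally injective. By Brouwer's theorem, a
continuous map with an invertible differential at $x$ sends every neighborhood
of $x$ onto a neighborhood of $f(x)$. Since $f(O\cap S)=f(O)\cap T$ for every
set $O$, the map $f:S\to T$ is open. It is thus a local homeomorphism between
compact Hausdorff spaces, and hence a finite covering, possibly with empty
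fibers.

Consequently, lifting a clear segment $[y,z]$ defines a bijection
$\tau_{yz}:f^{-1}(y)\to f^{-1}(z)$, with inverse $\tau_{zy}$. If the solid
triangle $[y,z,z']$ is clear, then $\tau_{yz'}=\tau_{zz'}\circ\tau_{yz}$,
because the triangle is simply connected.

\step{Step 2: the sheets.} Let
\[
Y=\Big\{y\in\R^d:\ \sum_i\big(r_i/|y-c_i|\big)^{d-2}<\infty\Big\}.
\]
By (F4), $\R^d\setminus Y$ is a Borel set of dimension at most $d-2$. Fix
$y\in Y$. A uniformly random two-dimensional plane through $y$ meets $B_i$ with
probability at most $C(r_i/|y-c_i|)^{d-2}$. Such a plane is spanned by two
independent Gaussian vectors. By the Borel--Cantelli lemma, the triangle
$[y,z,z']$ is therefore clear for almost every $(z,z')$. In particular $\{y\}$
is clear, and $[y,z]$ is clear for almost every $z$. Moreover $[y,z]\subset Y$
for almost every $z$, since radial projection from $y$ sends $\R^d\setminus Y$
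to an $\mathcal H^{d-1}$-null subset of the sphere.

Let $y,y'\in Y$. For almost every $(z,z')$, both $[y,z,z']$ and $[y',z,z']$ are
clear, so
\[
\tau_{z'y'}\circ\tau_{yz'}=\tau_{z'y'}\circ\tau_{zz'}\circ\tau_{yz}
=\tau_{zy'}\circ\tau_{yz}.
\]
By Fubini's theorem, there is a bijection $\pi_{yy'}:f^{-1}(y)\to f^{-1}(y')$
that equals $\tau_{zy'}\circ\tau_{yz}$ for almost every $z$. Using a common $z$
shows that $\pi_{y'y''}\circ\pi_{yy'}=\pi_{yy''}$. Hence all fibers over $Y$
have the same finite cardinality $N$. The orbits of these bijections partition
$f^{-1}(Y)$ into sets $S_1,\dots,S_N$, each mapped bijectively onto $Y$. They
have two properties.
\begin{itemize}
\item[(S1)] Each $x\in S_i$ has a connected open neighborhood $V$ with
$V\cap f^{-1}(Y)\subset S_i$.
\item[(S2)] If $B$ is an open ball or $\R^d$, then $S_i\cap f^{-1}(B)$ is path
connected.
\end{itemize}
For (S1), take a closed ball about $x$ that contains no other point of its
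fiber. Take an open ball $B$ about $f(x)$ that misses the image of the boundary
sphere. Let $V$ be the component of $f^{-1}(B)$ containing $x$. Then $x$ is the
only point of its fiber in $V$. If $x'\in V\cap f^{-1}(Y)$, then for almost
every $z\in B$ the lift from $x'$ of the path $f(x')\to z\to f(x)$ stays in
$V$. It must end at $x$, so $x'\in S_i$.

For (S2), two points $x,x'$ of $S_i\cap f^{-1}(B)$ are joined by the lift of
$f(x)\to z\to f(x')$, for almost every $z\in B$. This lift lies in
$f^{-1}(Y\cap B)$, and by (S1) it cannot leave $S_i$.

\step{Step 3: each sheet carries a gradient.} Let $U=\{x\in E:Df(x)\ne0\}$.
Points of $Y$ are clear, so $f^{-1}(Y)\subset U$. Cut each set
$\{x\in U\cap E_\lambda:|Df(x)^{-1}|\le\lambda\}$ into countably many pieces of
sufficiently small diameter. By \eqref{eq:E}, $f$ is injective on each piece
and has a Lipschitz inverse there. Since $\mathcal H^{d-1}(\R^d\setminus Y)=0$,
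it follows that $\mathcal H^{d-1}(U\setminus f^{-1}(Y))=0$. Combine this with
Lemma~\ref{lem:balls}(a). On almost every line $\Gamma$ parallel to an axis,
$Df$ exists at every point, is continuous along $\Gamma$, and
\begin{equation}\label{eq:line}
\Gamma\cap\{Df\ne0\}=\Gamma\cap f^{-1}(Y).
\end{equation}
The pointwise and weak derivatives of $f$ agree almost everywhere, so
\begin{equation}\label{eq:zero}
Df=0\quad\text{almost everywhere outside }f^{-1}(Y).
\end{equation}
A proper map is not constant, and therefore $N\ge1$.

Since $s>2$, we have $Df\in H^1_{\rm loc}$. On almost every $\Gamma$, the
continuous function $Df|_\Gamma$ is thus locally absolutely continuous. By
\eqref{eq:line} and (S1), $\Gamma\cap S_i$ is a union of component intervals of
$\Gamma\cap\{Df\neq0\}$. If $w$ is locally absolutely continuous and $I$ is a
component of $\{w\ne0\}$, then $w$ vanishes at the finite endpoints of $I$, so
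$(\one_Iw)'=\one_Iw'$ as distributions. We sum over the intervals and integrate
over the lines, noting that $S_i$ is Borel by (S1). This gives
\[
\partial_a(\one_{S_i}\partial_bf)=\one_{S_i}\partial_a\partial_bf
=\partial_b(\one_{S_i}\partial_af),\qquad1\le a,b\le d .
\]
By the Poincar\'e lemma there is $F_i:\R^d\to\R^d$ with weak derivative
$DF_i=\one_{S_i}Df$. Since $s>d/2$, the Sobolev embedding gives
$Df\in L^p_{\rm loc}$ for some $p>d$. So $F_i$ may be taken continuous. By
\eqref{eq:zero}, we can choose the additive constants so that
$F_1+\dots+F_N=f$.

\step{Step 4: there is only one sheet.} Put $\Phi=(F_1,\dots,F_N)$, and let
$\iota_i:\R^d\to(\R^d)^N$ be the inclusion of the $i$-th factor. On each
neighborhood $V$ from (S1), the derivative of $\Phi-\iota_i\circ f$ vanishes
almost everywhere, by \eqref{eq:zero}. This map is therefore constant on $V$,
and by (S2) it is constant on $S_i$. Hence $\Phi(S_i)$ lies in a translate
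$A_i$ of $\iota_i(\R^d)$.

Consider the continuous function
$\psi=\dist(\Phi,\bigcup_iA_i)\in W^{1,1}_{\rm loc}$. Its gradient vanishes
almost everywhere on $\{\psi=0\}$, which contains $f^{-1}(Y)$. Almost
everywhere outside $f^{-1}(Y)$ we have $|D\psi|\le|D\Phi|=0$. So $\psi\equiv0$,
and the closed sets $\Phi^{-1}(A_i)$ cover $\R^d$.

For $i\ne j$, the set $A_i\cap A_j$ has at most one point. Since
$f=\sum_iF_i$, the set $\Phi^{-1}(A_i\cap A_j)$ lies in one fiber of $f$, and
is bounded. Outside a large ball, the sets $\Phi^{-1}(A_i)$ are therefore
pairwise disjoint. Each is unbounded, because it contains $S_i$ and
$f(S_i)=Y$. The exterior of a ball is connected, so $N=1$.

\step{Step 5: the remaining fibers.} Every point of $Y$ has exactly one
preimage. The image of $f$ is closed and contains the dense set $Y$, so $f$ is
onto. Let $B$ be an open ball and $W$ a component of $f^{-1}(B)$. Then $W$ is
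open and bounded, and $f(\partial W)$ misses $B$, so $f$ is not constant on
$W$. By \eqref{eq:zero}, $W$ meets $S_1$. By (S2), there is only one such
component. Finally, $f^{-1}(y)$ is the decreasing intersection of the compact
connected sets $\overline{f^{-1}(B(y,1/n))}$, so it is connected.
\end{proof}

\subsection{The threshold theorem}
\begin{theorem}\label{thm:main}
Let $d\ge3$ and $s,t>d/2$. Let $f:\R^d\to\R^d$ be $(s,t)$-bounded, or merely
locally $(s,t)$-bounded. Then $f$ is essentially injective in each of the
following cases:
\begin{itemize}
\item[(i)] $s>s^*(d)$ and
$t-s<\min\big\{\frac14,\frac{s-2}{2(s-1)}\big\}$;
\item[(ii)] $f$ is of class $C^\infty$ and $t-s<\frac14$.
\end{itemize}
If $t-s\ge\frac14$, there is a real-analytic $(s,t)$-bounded map that is
two-to-one outside a hyperplane.
\end{theorem}
\begin{proof}
In case (i), choose $0<\alpha<\min\{1,s-2\}$ with $t-s<\alpha/(2+2\alpha)$. By
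Lemma~\ref{lem:proper}, $f$ is continuous, proper and in $H^s_{\rm loc}$. By
Lemma~\ref{lem:test}, a nonzero differential at a point of $E$ has trivial
kernel. So Proposition~\ref{prop:global} applies.

In case (ii), choose $0<\alpha<1$ with $t-s<\alpha/(2+2\alpha)$. Now $E=\R^d$,
and Lemma~\ref{lem:test} shows that $Df$ is everywhere zero or invertible.
Apply Proposition~\ref{prop:global} with $d+1$ in place of $s$. The last
statement is Proposition~\ref{prop:fold}.
\end{proof}

The minimum in (i) is always positive, and equals $\frac14$ when $s\ge3$. Thus
(i) covers $t=s$ for every Sobolev RKHS in dimension $d\ge4$, and gives the
exact threshold for every Sobolev RKHS in dimension $d\ge6$. Networks built
from affine maps, skip connections and activations such as $\tanh$, softplus or
GELU are real-analytic. For them the conclusion is stronger.

\begin{corollary}\label{cor:analytic}
Let $d\ge3$ and $s,t>d/2$. If $t<s+\frac14$, every real-analytic
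$(s,t)$-bounded self-map of $\R^d$ is a homeomorphism. Hence a non-injective
one exists if and only if $t\ge s+\frac14$.
\end{corollary}
\begin{proof}
Such a map $f$ is essentially injective, and $Df$ is everywhere zero or
invertible. A point with invertible differential is isolated in its connected
fiber, so it is the whole fiber. Fix $y$. By Sard's theorem, there are radii
$r\downarrow0$ such that $r^2$ is a regular value of $|f-y|^2$. On
$\{|f-y|=r\}$ the differential is nonzero, so $f$ maps this smooth hypersurface
diffeomorphically onto a sphere. A smoothly embedded $(d-1)$-sphere in $\R^d$
bounds a topological ball \cite{Br}, so the compact set $\{|f-y|\le r\}$ is a
ball. The fiber $f^{-1}(y)$ is a nested intersection of these balls, and has
the \v Cech cohomology of a point.

A compact real-analytic set is triangulable \cite{Lo}. If its dimension is
$p$, it has nonzero homology modulo $2$ in degree $p$ \cite{BoH}. The fiber
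therefore has dimension zero and, being connected, is a point. A continuous
proper bijection is a homeomorphism.
\end{proof}

\begin{remark}\label{rem:examples}
Two examples mark the limits of the theorem.

\emph{The plane is not rigid.} The map $f(z)=z^2/\sqrt{1+|z|^2}$ of
$\mathbb C=\R^2$ is real-analytic and two-to-one away from $0$. Its derivatives
of positive order are bounded, $|Df|^2\le C\det Df$, and
$\det Df\ge c\min\{1,|f|\}$. Let $k\ge1$ be an integer, and expand
$\|g\circ f\|_{H^k}^2$ by the chain rule and a change of variables. The term
$|D^kg|^2$ has a bounded weight. The terms $|D^jg|^2$ with $j<k$ have weights
at most $C(1+|y|^{-1})$, which (F2) controls. By interpolation, $f$ is
$(s,s)$-bounded for all $s>1$.

\emph{Connected fibers need not be points.} Let $k>d/2$ be an integer and
$f(x)=\rho(|x|)x/|x|$. Here $\rho(r)=(r-1)_+^{2k}$ for $r\le\frac32$, $\rho$ is
smooth with $\rho'>0$ on $(1,\infty)$, and $\rho(r)=r$ for large $r$. This map
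collapses the unit ball. For $0<\tau=|x|-1\le\frac12$, we have
$|f(x)|=\tau^{2k}$ and $\det Df\ge c\tau^{2kd-1}$. The coefficient of $D^jg$,
$j\ge1$, in a derivative of $g\circ f$ of order at most $k$ is
$O(\tau^{2kj-k})$. After a change of variables, $|D^jg(y)|^2$ has weight at
most $C|y|^{-b}$ near $0$, where
\[
b=d+1-2j-\tfrac1{2k}<\min\{d,\,2(k-j)\}.
\]
These terms are controlled by (F2), or trivially if $b\le0$. The term $j=0$ is
controlled by $\sup|g|$. On $|x|\ge\frac32$, $f$ is a diffeomorphism with
bounded derivatives and Jacobian bounded below. So $f$ is $(k,k)$-bounded.
\end{remark}

\section{Consequences for deep vvRKHS}\label{sec:deep}
\subsection{Decision regions and depth}
A deep vvRKHS network has the form $f_L\circ F$, where
$F=f_{L-1}\circ\dots\circ f_1$ is the shared representation and $f_L$ is the
multi-task head. The penalty proposed in \cite{MDNP} contains
$\|\mP_{f_{L-1}}\cdots\mP_{f_1}\|$. On kernel sections this product equals
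$\mP_F$, whatever the intermediate spaces and kernels are.

\begin{corollary}\label{cor:deep}
\begin{itemize}
\item[(a)] Suppose that the first and last kernels are separable Sobolev
kernels on $\R^d$, of orders $s$ and $t$ as in Theorem~\ref{thm:main}(i), and
that the penalty is finite. Then, for every $A\subset\R^m$, the sets
$(f_L\circ F)^{-1}(A)$ and $f_L^{-1}(A)$ have the same number of connected
components.
\item[(b)] Let $d\ge3$ and $s_1,\dots,s_L>\max\{d/2,3\}$. If each
$f_j:\R^d\to\R^d$, $j<L$, is $(s_j,s_{j+1})$-bounded, then at most
$4(s_L-s_1)$ of these layers fail to be essentially injective.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), $F$ is a closed continuous surjection with connected fibers. Under such
a map both images and preimages of connected sets are connected, so components
correspond bijectively. In (b), each layer is non-constant, so by
Lemma~\ref{lem:balls}(a) it has a nonzero differential at a point of $E$.
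Lemma~\ref{lem:test} gives $s_{j+1}\ge s_j$. By Theorem~\ref{thm:main}, a layer
that is not essentially injective has $s_{j+1}\ge s_j+\frac14$.
\end{proof}

For example, with the Gaussian head $e^{-|y|^2}$ used in \cite{MDNP}, every
superlevel set of a network as in (a) is connected.

\subsection{The PF norm restricted to a sample}
The proof of the PF bound in \cite{MDNP} applies the operator only to elements
of $\mV(X)$, where $X$ is the set of inputs. The restricted norm is always
finite, so one might hope that it avoids the obstruction. We determine how
slowly it can grow.

\begin{theorem}\label{thm:sample}
Let $d\ge3$ and $s=t\ge\max\{d/2,3\}+\frac14$. Let $x_1,x_2,\dots$ be
independent draws from a bounded, continuous, strictly positive density on
$\R^d$, and let $X_n=\{x_1,\dots,x_n\}$. With probability one, both of the
following hold.
\begin{itemize}
\item[(a)] Every continuous proper map $f:\R^d\to\R^d$ that is not essentially
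injective satisfies
\[
\limsup_{n\to\infty}\frac{\log\|\mP_f|_{\mV(X_n)}\|}{\log n}\ \ge\ \frac1{4d}.
\]
\item[(b)] The fold $\varphi$ satisfies
$\|\mP_\varphi|_{\mV(X_n)}\|=O(n^{1/(4d)})$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\Omega$ be a centered ball of integer radius, and let
$h_n=\sup_{x\in\Omega}\dist(x,X_n\cap\Omega)$. A union bound over grid cubes
and the Borel--Cantelli lemma show that, almost surely, for every such $\Omega$
we have $h_n\le C_\Omega(\log n/n)^{1/d}$ for all large $n$. We work on this
event, which does not depend on $f$.

The sampling inequality \cite{ALT} states that
$\|w\|_{L^2(\Omega)}\le Ch_n^s\|w\|_{H^s(\Omega)}$ whenever $w$ vanishes on
$X_n\cap\Omega$ and $h_n$ is small enough. By interpolation, such a $w$
satisfies
\begin{equation}\label{eq:zeros}
\|w\|_{H^{s'}(\Omega)}\le Ch_n^{s-s'}\|w\|_{H^s(\Omega)},\qquad0\le s'\le s .
\end{equation}
Suppose that $f$ is continuous and proper, and that
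$\|\mP_f|_{\mV(X_n)}\|\le Cn^\gamma$ with $0<\gamma<1/(4d)$. Choose $s'$ with
$s-\frac14<s'<s-\gamma d$. For $g\in C_c^\infty$, let $u_i$ be the least-norm
interpolant of $g\circ f$ on $X_{2^i}$. By \eqref{eq:sample},
$\|u_i\|_{H^s}\le C2^{i\gamma}\|g\|_{H^s}$. Since $u_{i+1}-u_i$ vanishes on
$X_{2^i}$, \eqref{eq:zeros} gives
\[
\|u_{i+1}-u_i\|_{H^{s'}(\Omega)}
\le C(i2^{-i})^{(s-s')/d}\,2^{i\gamma}\|g\|_{H^s}
\]
for $i\ge i_0$, where $i_0$ does not depend on $g$. The right side is summable.
So $u_i$ converges in $H^{s'}(\Omega)$ to a function of norm at most
$C_\Omega\|g\|_{H^s}$. As $s'>d/2$, the convergence is uniform. The limit
agrees with the continuous function $g\circ f$ on a dense subset of $\Omega$,
hence on all of $\Omega$. Thus $f$ is locally $(s',s)$-bounded, with
$s'>\max\{d/2,3\}$ and $s-s'<\frac14$. By Theorem~\ref{thm:main}(i), $f$ is
essentially injective.

(b) Choose $J$ with $2^{J-1}<n^{1/d}\le2^J$. The preimage under $\varphi$ of a
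cube $Q\in\mD_J$ has volume at most $C2^{-J(d-1/2)}$. Its probability $p_Q$
therefore satisfies $np_Q\le C_2n^{1/(2d)}$. Let
$\Lambda=\lceil2eC_2n^{1/(2d)}\rceil$. The probability that some $Q\in\mD_J$
contains $\Lambda$ of the points $\varphi(x_1),\dots,\varphi(x_n)$ is at most
\[
\sum_Q(enp_Q/\Lambda)^\Lambda\le en\,2^{1-\Lambda},
\]
which is summable in $n$. Almost surely, this does not happen for large $n$.

Let $g\in H^s$ and write $g=g_{\le J}+\sum_{j>J}g_j$, by restricting $\hat g$
to $|\xi|\le2^J$ and to the shells $2^{j-1}<|\xi|\le2^j$. Take smooth cutoffs
$\chi_j$ that equal $1$ on $X_n$, are supported within distance $3\cdot2^{-j}$
of $X_n$, and satisfy $|D^\nu\chi_j|\le C_\nu2^{j\nu}$. They are obtained by
mollifying the indicator of a neighborhood of $X_n$. Put
\[
u=g_{\le J}\circ\varphi+\sum_{j>J}v_j,\qquad v_j=\chi_j\cdot(g_j\circ\varphi).
\]
Then $u=g\circ\varphi$ on $X_n$. Proposition~\ref{prop:fold} gives
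$\|g_{\le J}\circ\varphi\|_{H^s}\le C2^{J/4}\|g\|_{H^s}$.

For the other terms, the rescaled Sobolev embedding on each cube and the
frequency support of $g_j$ give
\[
\sum_{Q\in\mD_j}2^{-jd}\sup_Q|D^\nu g_j|^2\le C\,2^{2j\nu}\|g_j\|_{L^2}^2 .
\]
The map $\varphi$ is $1$-Lipschitz with bounded higher derivatives, and each
$Q\in\mD_j$ meets at most $C\Lambda$ of the balls
$B(\varphi(x_i),3\cdot2^{-j})$. The product and chain rules therefore yield
$\|D^\nu v_j\|_{L^2}^2\le C\Lambda2^{2j\nu}\|g_j\|_{L^2}^2$ for $0\le\nu\le q$.
Since $q>s$, the weights $w_j(\xi)=2^{2js}(1+2^{-j}|\xi|)^{2q}$ satisfy
$\sum_{j\ge0}w_j(\xi)^{-1}\le C(1+|\xi|^2)^{-s}$. By the Cauchy--Schwarz
inequality,
\[
\Big\|\sum_{j>J}v_j\Big\|_{H^s}^2\le C\sum_{j>J}\int w_j|\hat v_j|^2
\le C\Lambda\sum_{j>J}2^{2js}\|g_j\|_{L^2}^2\le C\Lambda\|g\|_{H^s}^2 .
\]
Both $2^{J/4}$ and $\Lambda^{1/2}$ are $O(n^{1/(4d)})$, so \eqref{eq:sample}
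proves (b).
\end{proof}

\begin{remark}
Theorem~\ref{thm:sample} covers the Laplace kernel in every dimension $d\ge6$.
The PF bound multiplies the restricted norm by a factor of order $n^{-1/2}$.
For a fixed network whose representation is proper and not essentially
injective, the best exponent this product can attain is thus
$-\frac12+\frac1{4d}$. This is a statement about the bound, and not a lower
bound on the generalization error.
\end{remark}

\section{Conclusion}\label{sec:concl}
For Sobolev kernels on Euclidean space, a finite PF norm largely restores the
injectivity that Koopman-based bounds assume. Bottlenecks are excluded at all
orders. At constant width $d\ge6$, a layer can fold the space exactly when the
Sobolev order rises by at least one quarter, and for smooth layers the same is
true for all $d\ge3$.

Two questions remain. The first concerns non-smooth maps in low dimensions. For
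$d\in\{4,5\}$ and $s<3$, we show only that the threshold lies between
$\frac{s-2}{2(s-1)}$ and $\frac14$. For $d=3$ and $s\le3$, we prove no rigidity
for such maps. The second concerns bounded domains and spheres. The local
obstruction of Lemma~\ref{lem:test} persists there, but the count of sheets
used the connectedness of $\R^d$ at infinity, and a different global statement
would be needed.

\end{document}
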